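# A short proof of the usual stochastic ordering of finite mixtures with modified proportional hazard rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Yan (2024) compared, in the usual stochastic order, two finite mixtures of modified proportional hazard rate distributions whose mixing proportions and tilt parameters are related by chain majorization, the baseline and the hazard parameter being common. We prove both parts of their theorem by one application of Chebyshev's sum inequality. The proof takes a few lines, uses no derivatives, and works for any number of components and any doubly stochastic matrix. The second part needs a labelling convention that their proof uses and their statement omits. For two components, a continuous baseline and a nontrivial transform, the conditions are also necessary. The same inequality treats heterogeneous hazard parameters when the common tilt parameter is at most one. We also show that their two-component hazard rate comparison holds in the direction opposite to the one stated, and that neither direction holds in general for three components.

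**Keywords:** Finite mixture; Modified proportional hazard rate model; Chain majorization; Chebyshev's sum inequality.

## 1 Introduction

When a population is made up of several homogeneous groups, the lifetime of a randomly chosen unit follows a finite mixture; see Finkelstein (2008). If group $i$ has proportion $p_i>0$ and survival function $\bar F_i$, the mixture has survival function
$$\sum_{i=1}^n p_i\bar F_i(x),\qquad\text{where }\sum_{i=1}^n p_i=1.$$
It is natural to ask how this function changes when the groups are made more alike.

Hazra and Finkelstein (2018) studied this question by chain majorization for the proportional hazard, proportional reversed hazard and accelerated lifetime models. Barmalzan et al. (2022) considered location-scale components, Panja et al. (2022) included the proportional odds model, and Nadeb and Torabi (2022) worked with vector majorization.

Two methods of proof are common in this literature. The first checks a differential criterion for $2\times2$ matrices, transfers the result to $n$ columns, and iterates along a chain whose intermediate matrices are assumed to remain ordered; see Barmalzan et al. (2022) and Bhakta et al. (2023). The second takes proportions and parameters that are oppositely ordered and changes one of the two vectors at a time, with a Schur-convexity argument for each; see Bhakta et al. (2025, Theorem 3.4).

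The modified proportional hazard rate (MPHR) model of Balakrishnan et al. (2018) has survival function
$$\bar F(x;\alpha,\lambda)=\frac{\alpha\bar F^{\lambda}(x)}{1-\bar\alpha\bar F^{\lambda}(x)},\qquad \alpha,\lambda>0,\quad \bar\alpha=1-\alpha. \tag{1}$$
Here $\bar F$ is the baseline survival function, $\alpha$ is the tilt parameter and $\lambda$ is the hazard parameter. Guo and Yan (2024) applied the first method to mixtures of these distributions. Their main result, Theorem 1, compares two-component mixtures with a common $\lambda$. Averaging the proportions and tilt parameters gives a stochastically larger mixture when the two vectors are oppositely ordered. It gives a smaller one when they are similarly ordered and a further inequality holds. Their Theorem 2 and Corollaries 1 and 2 are the $n$-component versions.

We prove these four results together, with the labelling in their second parts made explicit. At each fixed time, the distribution function of the mixture is a multiple of a sum of ratios $p_i/m_i$, where $m_i$ is affine in $\alpha_i$. Averaging acts on numerators and denominators by the same matrix, and Chebyshev's inequality compares a ratio of averages with the average of the ratios. The differential criterion, the transfer lemma and the conditions on intermediate matrices are then not needed. Chebyshev's inequality is classical, and the sufficient conditions of Section 3 are those of Guo and Yan. Our contribution is the reduction of their theorem to that inequality.

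Section 2 fixes notation and proves the one lemma we use. Section 3 treats the usual stochastic order, with the main proof in Section 3.1. Section 4 treats the hazard rate order, and Section 5 concludes.

## 2 Preliminaries

Throughout, "increasing" means nondecreasing, and $\bar F$ is continuous with $\bar F(0)=1$, so that it takes every value in $(0,1)$. Continuity is used only for necessity statements and counterexamples. Vectors are rows, and products and quotients of vectors are taken entrywise.

**Definition 1** (Shaked and Shanthikumar, 2007)**.** For lifetimes $X$ and $Y$ with the same support, we write

1. $X\le_{\rm st}Y$ if $\bar F_X(x)\le\bar F_Y(x)$ for all $x$;
2. $X\le_{\rm hr}Y$ if $\bar F_Y/\bar F_X$ is increasing on the set where $\bar F_X>0$.

**Definition 2** (Marshall et al., 2011)**.** A square matrix is *doubly stochastic* if its entries are nonnegative and each row and column sums to one. A *T-transform* is a matrix $T_\omega=\omega I+(1-\omega)\Pi$, where $0\le\omega\le1$ and $\Pi$ interchanges two coordinates. A matrix $A$ *chain majorizes* $B$, written $A\gg B$, if $B=AT_1\cdots T_k$ for some T-transforms $T_1,\dots,T_k$.

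A product of T-transforms is doubly stochastic. Hence $A\gg B$ implies $B=AD$ for a doubly stochastic $D$, and this is all we use. For $n=2$, every doubly stochastic matrix is a T-transform.

Vectors $\mathbf a,\mathbf b$ are *similarly ordered* if $(a_i-a_k)(b_i-b_k)\ge0$ for all $i,k$, and *oppositely ordered* if all these products are $\le0$. As in Guo and Yan (2024), $\mathcal L_n$ and $\mathcal K_n$ denote the sets of similarly and of oppositely ordered pairs of positive $n$-vectors, respectively.

The following lemma is Chebyshev's sum inequality (Hardy et al., 1952, pp. 43–44), with a column of $D$ as weights. The identity that proves it is usually attributed to Korkine.

**Lemma 1.** *Let $D=(d_{ij})$ be doubly stochastic. For every $j$,*
$$\big((\mathbf a\mathbf b)D\big)_j-(\mathbf aD)_j(\mathbf bD)_j=\frac12\sum_{i,k}d_{ij}d_{kj}(a_i-a_k)(b_i-b_k). \tag{2}$$
*In particular, the left side is $\ge0$ if $\mathbf a,\mathbf b$ are similarly ordered, and $\le0$ if they are oppositely ordered.*

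*Proof.* Expand the right side and use $\sum_i d_{ij}=1$. ∎

## 3 Usual stochastic orders of the finite mixtures

### 3.1 Mixing proportions and tilt parameters

Fix $\lambda>0$ and write $\bar F_\alpha(x)=\bar F(x;\alpha,\lambda)$. For positive probability vectors $\mathbf p,\mathbf q$ and positive vectors $\boldsymbol\alpha,\boldsymbol\beta$, define mixtures $V$ and $W$ by
$$\bar F_V(x)=\sum_{i=1}^n p_i\bar F_{\alpha_i}(x),\qquad \bar F_W(x)=\sum_{j=1}^n q_j\bar F_{\beta_j}(x).$$
The main theorem compares them for every $n$.

**Theorem 1.** *Let $\mathbf q=\mathbf pD$ and $\boldsymbol\beta=\boldsymbol\alpha D$ for a doubly stochastic matrix $D$. This holds in particular if*
$$\begin{pmatrix}p_1&\cdots&p_n\\ \alpha_1&\cdots&\alpha_n\end{pmatrix}\gg\begin{pmatrix}q_1&\cdots&q_n\\ \beta_1&\cdots&\beta_n\end{pmatrix}.$$

*(i) If $(\mathbf p,\boldsymbol\alpha)\in\mathcal K_n$, then $V\le_{\rm st}W$.*

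*(ii) If*
$$\alpha_kp_i\bar F_{\alpha_i}(x)\ge\alpha_ip_k\bar F_{\alpha_k}(x)\qquad\text{whenever }\alpha_i>\alpha_k, \tag{3}$$
*then $\bar F_V(x)\ge\bar F_W(x)$. Thus $V\ge_{\rm st}W$ if (3) holds for all $x$.*

*Proof.* Fix $x$ and put $u=\bar F^\lambda(x)$. We may assume $u>0$, since otherwise both survival functions vanish. Set
$$m_i=1-u+u\alpha_i>0,\qquad c_i=p_i/m_i.$$
By (1), $1-\bar F_{\alpha_i}(x)=(1-u)/m_i$. Also $q_j=((\mathbf c\mathbf m)D)_j$ and $1-u+u\beta_j=(\mathbf mD)_j$, and $\sum_ic_i=\sum_j(\mathbf cD)_j$. Therefore
$$\bar F_V(x)-\bar F_W(x)=F_W(x)-F_V(x)=(1-u)\sum_{j=1}^n\left[\frac{((\mathbf c\mathbf m)D)_j}{(\mathbf mD)_j}-(\mathbf cD)_j\right]. \tag{4}$$
Now $m_i>m_k$ exactly when $\alpha_i>\alpha_k$. For such a pair, the hypothesis of (i) gives $p_i\le p_k$, and hence $c_i\le c_k$. Condition (3) reads $\alpha_i\alpha_ku\,c_i\ge\alpha_i\alpha_ku\,c_k$, and so gives $c_i\ge c_k$. By Lemma 1, every bracket in (4) is $\le0$ in case (i) and $\ge0$ in case (ii). ∎

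The next example uses a chain that leaves $\mathcal K_n$.

**Example 1.** Take $\mathbf p=(0.1,0.3,0.6)$ and $\boldsymbol\alpha=(0.9,0.5,0.4)$, a pair in $\mathcal K_3$. Averaging coordinates 1 and 3 gives $(0.35,0.3,0.35)$ and $(0.65,0.5,0.65)$, a pair outside $\mathcal K_3$. Averaging coordinates 1 and 2 next gives
$$\mathbf q=(0.325,0.325,0.35),\qquad\boldsymbol\beta=(0.575,0.575,0.65).$$
Theorem 1 yields $V\le_{\rm st}W$ for every baseline and every $\lambda$.

The same calculation removes $x$ from condition (3) and shows that the theorem is sharp for two components.

**Corollary 1.** *(i) Condition (3) holds for all $x$ if and only if $(\mathbf p/\boldsymbol\alpha,\boldsymbol\alpha)\in\mathcal L_n$.*

*(ii) Let $n=2$, $\alpha_1>\alpha_2$, and $D=T_\omega$ with $0<\omega<1$. Then*
$$V\le_{\rm st}W\iff p_1\le p_2,\qquad\qquad V\ge_{\rm st}W\iff \frac{p_1}{\alpha_1}\ge\frac{p_2}{\alpha_2}.$$

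*Proof.* Let $\alpha_i>\alpha_k$. The difference $c_i-c_k$ has the sign of
$$p_im_k-p_km_i=(1-u)(p_i-p_k)+u(p_i\alpha_k-p_k\alpha_i),$$
which is affine in $u$. Checking the endpoints, it is nonnegative on $(0,1)$ exactly when $p_i\alpha_k\ge p_k\alpha_i$, and nonpositive on $(0,1)$ exactly when $p_i\le p_k$. This proves (i). In the setting of (ii), (2) and (4) show that $\bar F_V(x)-\bar F_W(x)$ is a positive multiple of $c_1-c_2$ for $0<u<1$, and (ii) follows. ∎

**Remark 1.** Theorem 1(ii) of Guo and Yan assumes $(\mathbf p,\boldsymbol\alpha)\in\mathcal L_2$ and $\alpha_2p_1\bar F_{\alpha_1}(x)\ge\alpha_1p_2\bar F_{\alpha_2}(x)$. Their proof takes $\alpha_1\ge\alpha_2$, and with that labelling their statement is the case $n=2$ of ours.

The labelling cannot be dropped. If $\alpha_1<\alpha_2$, membership in $\mathcal L_2$ gives $p_1\le p_2$, while their inequality gives $p_1\ge p_2$ as $u\downarrow0$. So only $p_1=p_2$ remains. In that case their hypotheses hold, but by Corollary 1 the conclusion is false unless $D$ is a permutation matrix, when it is trivial. For instance,
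$$\mathbf p=(\tfrac12,\tfrac12),\quad\boldsymbol\alpha=(\tfrac14,\tfrac34),\quad\omega=u=\tfrac12\qquad\text{give}\qquad\bar F_V(x)=\tfrac{11}{35}<\tfrac13=\bar F_W(x).$$
Thus Theorem 1 proves their statement in every case in which it is true.

**Remark 2.** Taking $D=T$ or $D=T_1\cdots T_k$ gives Theorem 2 and Corollaries 1 and 2 of Guo and Yan, with the same labelling of pairs and with no assumption on the partial products. Moreover, a pair $i,k$ contributes to (2) only if $d_{ij}d_{kj}>0$. For a single T-transform, the hypotheses are therefore needed only for the two coordinates it moves.

### 3.2 Mixing proportions and hazard parameters

Now fix $0<\alpha\le1$, the range used by Guo and Yan, and define mixtures $Z$ and $Y$ by
$$\bar F_Z(x)=\sum_{i=1}^n p_i\bar F(x;\alpha,\lambda_i),\qquad \bar F_Y(x)=\sum_{j=1}^n q_j\bar F(x;\alpha,\theta_j).$$
Lemma 1 and convexity give their Theorems 3 and 4 and Corollaries 3 and 4, again with the labelling made explicit.

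**Theorem 2.** *Let $0<\alpha\le1$, and let $\mathbf q=\mathbf pD$ and $\boldsymbol\theta=\boldsymbol\lambda D$ for a doubly stochastic matrix $D$.*

*(i) If $(\mathbf p,\boldsymbol\lambda)\in\mathcal K_n$, then $Z\ge_{\rm st}Y$.*

*(ii) Fix $x$ and put $s_i=p_i\bar F(x;\alpha,\lambda_i)/(1-\bar\alpha\bar F^{\lambda_i}(x))$. If $s_i\ge s_k$ whenever $\lambda_i>\lambda_k$, then $\bar F_Z(x)\le\bar F_Y(x)$.*

*Proof.* We may assume $0<\bar F(x)<1$, since otherwise $\bar F_Z(x)=\bar F_Y(x)$. The function
$$h(t)=\bar F(x;\alpha,t)=\alpha\sum_{l\ge1}\bar\alpha^{\,l-1}\bar F^{\,lt}(x),\qquad t>0,$$
is decreasing and convex, because each term is. Put $h_i=h(\lambda_i)$.

(i) The vectors $\mathbf p$ and $\mathbf h$ are similarly ordered. Jensen's inequality and Lemma 1 give
$$\bar F_Y(x)=\sum_jq_jh(\theta_j)\le\sum_j(\mathbf pD)_j(\mathbf hD)_j\le\sum_j((\mathbf p\mathbf h)D)_j=\bar F_Z(x).$$

(ii) We have $p_ih'(\lambda_i)=s_i\ln\bar F(x)$, and $h$ lies above its tangents. By Lemma 1,
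$$\begin{aligned}
\bar F_Y(x)-\bar F_Z(x)&=\sum_{i,j}d_{ij}p_i\big(h(\theta_j)-h(\lambda_i)\big)\ \ge\ \ln\bar F(x)\sum_{i,j}d_{ij}s_i(\theta_j-\lambda_i)\\
&=-\ln\bar F(x)\sum_j\Big[((\mathbf s\boldsymbol\lambda)D)_j-(\mathbf sD)_j(\boldsymbol\lambda D)_j\Big]\ \ge\ 0.\qquad∎
\end{aligned}$$

**Remark 3.** We state (ii) pointwise because $s_i/s_k\to0$ as $\bar F(x)\downarrow0$ when $\lambda_i>\lambda_k$. Its hypothesis therefore holds for all $x$ only if all the $\lambda_i$ are equal. It can hold on an initial interval: for $\alpha=1$, $\mathbf p=(0.8,0.2)$ and $\boldsymbol\lambda=(2,1)$, it holds wherever $\bar F(x)\ge1/4$.

## 4 Hazard rate orders of the finite mixtures

We return to the mixtures $V$ and $W$ of Section 3.1. Theorem 5 of Guo and Yan states that $V\ge_{\rm hr}W$ when $n=2$, $(\mathbf p,\boldsymbol\alpha)\in\mathcal K_2$ and $p_1\alpha_1=p_2\alpha_2$. This would imply $V\ge_{\rm st}W$, which contradicts Corollary 1(ii) whenever $\alpha_1\ne\alpha_2$ and $0<\omega<1$. The reverse comparison is true, under a weaker hypothesis.

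**Theorem 3.** *Let $n=2$, $\mathbf q=\mathbf pT_\omega$ and $\boldsymbol\beta=\boldsymbol\alpha T_\omega$. If $(\alpha_1-\alpha_2)(p_1\alpha_1-p_2\alpha_2)\le0$, then $V\le_{\rm hr}W$.*

*Proof.* Where $\bar F(x)>0$, put $z=\bar F^{-\lambda}(x)-1$. Then $z\ge0$ increases with $x$, and $\bar F_\alpha(x)=\alpha/(\alpha+z)$. Write
$$S=\alpha_1+\alpha_2=\beta_1+\beta_2,\quad P=\alpha_1\alpha_2,\quad Q=\beta_1\beta_2,\quad \mu=p_1\alpha_1+p_2\alpha_2,\quad\nu=q_1\beta_1+q_2\beta_2.$$
Then $\bar F_V(x)=(P+\mu z)/(P+Sz+z^2)$, and likewise for $W$, so
$$\frac{\bar F_W(x)}{\bar F_V(x)}=\frac{Q+\nu z}{P+\mu z}\left(1-\frac{Q-P}{Q+Sz+z^2}\right). \tag{5}$$
With $\kappa=\omega(1-\omega)$, we have $Q=P+\kappa(\alpha_1-\alpha_2)^2$ and $\nu=\mu-2\kappa(p_1-p_2)(\alpha_1-\alpha_2)$. Hence $Q\ge P$ and
$$\nu P-\mu Q=-\kappa S(\alpha_1-\alpha_2)(p_1\alpha_1-p_2\alpha_2)\ge0.$$
Both factors in (5) are therefore positive and increasing in $z$. ∎

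The $n$-component version, Theorem 6 of Guo and Yan, cannot be repaired by reversing the order.

**Example 2.** Take $\mathbf p=\frac1{17}(12,4,1)$ and $\boldsymbol\alpha=(\frac1{12},\frac14,1)$. This pair lies in $\mathcal K_3$, and $p_i\alpha_i=\frac1{17}$ for all $i$. Averaging the first two coordinates gives $\mathbf q=\frac1{17}(8,8,1)$ and $\boldsymbol\beta=(\frac16,\frac16,1)$. With $z$ as above, $\bar F_W/\bar F_V$ equals $1$ at $z=0$, equals $49/39$ at $z=1/2$, and tends to $11/9$ as $z\to\infty$. Since $49/39>11/9>1$, the ratio is not monotone. So $V$ and $W$ are not comparable in the hazard rate order.

## 5 Concluding remarks

The usual stochastic ordering of MPHR mixtures with heterogeneous tilt parameters follows from identity (4) and Chebyshev's inequality. Its two directions correspond to the ratios $p_i/m_i$ being ordered against or with their denominators. The proof uses only that the component distribution functions have a common numerator and a positive denominator affine in the parameter, so it applies to other families of that form.

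We have not treated the star and Lorenz orders, for which Guo and Yan use different hypotheses. It would also be of interest to find the exact condition for the hazard rate order when $n\ge3$.
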